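# THE PAMAL METHOD CAN ACCUMULATE ON A WHOLE CIRCLE OF GLOBAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal alternating minimized augmented Lagrangian (PAMAL) method of Chen, Ji and You solves ℓ₁-regularized trace minimization problems with orthogonality constraints. Its iterates are bounded, and their limit points are KKT points. The problem is semi-algebraic and each inner iteration sequence has finite length, so one may expect accurate inner solves to make the whole outer sequence converge. We show that this is false. For any penalty update constants τ ∈ (0,1), γ > 1 and any rate q ∈ (0,1), we construct an instance on which the limit points fill a circle of global minimizers. This holds for every sufficiently large initial penalty ρ¹, all tolerances εᵏ ≤ qᵏ/(ρ¹)², and a non-empty open set of starting points. The method is run with its own warm starts and stopping rule, proximal parameters at most ρ¹, zero initial multipliers, and a safeguard box that is never active.

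**Key words.** augmented Lagrangian; orthogonality constraints; non-convergence; circle diffeomorphisms

**AMS subject classifications.** 65K10, 90C26, 37E10

## 1. Introduction

Compressed modes and several other sparse eigenvector models have the form

$$\min_{X\in\mathbb R^{n\times m}} J(X):=\frac1\mu\|X\|_1+\operatorname{Tr}(X^\top HX)\quad\text{s.t.}\quad X^\top X=I_m,\tag{1.1}$$

with $H$ symmetric. The PAMAL method [5] applies the safeguarded augmented Lagrangian scheme of [1] to a splitting of (1.1), and solves the sub-problems by proximal alternating minimization [2]. The main theorem of [5] is *sub-sequence convergence*: the iterates have limit points, and all of them are Karush–Kuhn–Tucker (KKT) points.

For descent methods on semi-algebraic problems, the Kurdyka–Łojasiewicz (K-Ł) inequality usually turns such a statement into convergence of the whole sequence. This paper shows that no such improvement holds for PAMAL under the hypotheses of [5]. It still fails if the tolerances are summable or decrease arbitrarily fast, and if all limit points are global minimizers satisfying transversality and strict complementarity.

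The mechanism is as follows. Suppose that the minimizers form a curve $z(\theta)$ with multipliers $\Lambda(\theta)$. Along this curve, the sub-problem with multiplier estimate $\lambda$ and penalty $\rho$ behaves like

$$\min J-\frac1{2\rho}|\Lambda(\theta)-\lambda|^2 .$$

An accurate inner solve therefore moves to a minimizer whose multiplier is locally *farthest* from $\lambda$. The multiplier update then makes that minimizer unstable, and the process repeats. Two things have to be arranged. The warm-started solver must leave the unstable point before its stopping test is met. The penalty must also grow rarely enough for the given tolerances to remain accurate.

### 1.1. Related work on the convergence of Lagrangian methods

Zhu, Zhang, Chu and Liao [10] proved sub-sequence convergence for a linearized relative of PAMAL. Bolte, Sabach and Teboulle [4] obtained whole-sequence convergence on semi-algebraic problems for schemes with one primal step per multiplier update, under a uniform regularity condition.

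The closest work is that of Lin, Yang, Chen and Ma [8]. They prove whole-sequence convergence of ADMM with a large fixed penalty, including the splitting used here, under subtransversality and the K-Ł property. They also give a non-convergent ADMM trajectory on the Stiefel manifold with an ℓ₁ term and a specially constructed loss. In that example subtransversality fails and the iterates remain infeasible. Ours is transversal along the circle, has the quadratic loss of (1.1), and is asymptotically feasible and optimal.

For double-loop methods, Kanzow and Steck [6] give an example separating the standard scheme from the safeguarded one. Birgin and Martínez [3] give an example with complementarity constraints whose sub-problem solutions alternate between two branches of local minimizers. In our example there is no freedom to select sub-problem solutions, since the inner solver determines them. We know of no earlier non-convergence result for PAMAL.

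The length estimate in Lemma 3.7 adapts the standard K-Ł argument [2]. The encoding of polynomial equations by orthogonality relations in Section 4 is in the spirit of Mnëv's universality theorem [9], which we do not use.

### 1.2. Notations and preliminaries on closed curves

We write $|\cdot|$ for the Euclidean or Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The Stiefel manifold is $\mathcal S=\{P:P^\top P=I_m\}$, its tangent space at $P$ is $T_P$, and $\Pi_P$ is the orthogonal projection onto $T_P$.

**Definition 1.1.** Let $\Gamma$ be a smooth periodic curve in a Euclidean space equipped with an orthogonal projection $D$. Put

$$F(\theta,\varphi)=\langle\Gamma'(\theta),\Gamma(\theta)-\Gamma(\varphi)\rangle .$$

We call $\Gamma$ *admissible* if $\Gamma'$ never vanishes and there is a smooth $\Psi:\mathbb R\to\mathbb R$, commuting with translation by the period, such that for every $\varphi$:

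1. $\Psi(\varphi)>\varphi$ and $\Psi'(\varphi)>0$;
2. $F(\cdot,\varphi)$ is positive on $(\varphi,\Psi(\varphi))$ and has a simple zero at $\Psi(\varphi)$;
3. $\langle\Gamma'(\Psi(\varphi)),D(\Gamma(\Psi(\varphi))-\Gamma(\varphi))\rangle>0$.

We call $\Psi$ the *turning map* of $\Gamma$. It gives the first local maximum of the distance from $\Gamma(\varphi)$.

We use two classical facts about orientation-preserving circle diffeomorphisms [7, Chapters 11–12]. The rotation number is continuous in the uniform topology. By Denjoy's theorem, a $C^2$ diffeomorphism with irrational rotation number is topologically conjugate to a rotation, so all its forward orbits are dense.

## 2. PAMAL method

For $W=(X,Q,P)$, let $R(W)=(R_1,R_2)=(Q-X,P-X)$ and

$$L(W,\lambda;\rho)=\frac1\mu\|Q\|_1+\langle X,HX\rangle+\delta_{\mathcal S}(P)+\langle\lambda,R\rangle+\frac\rho2|R|^2,$$

where $\delta_{\mathcal S}$ is the indicator function of $\mathcal S$.

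A *sweep* minimizes $L$ exactly over $X$, then $Q$, then $P$. In the $i$-th minimization it adds $c_i/2$ times the squared distance from the previous value of that block. The proximal parameters $c_i>0$ may vary between sweeps. If the increments are $\Delta X,\Delta Q,\Delta P$, then

$$\Theta=-\big(\rho\Delta Q+\rho\Delta P+c_1\Delta X,\ c_2\Delta Q,\ c_3\Delta P\big)\tag{2.1}$$

belongs to the limiting sub-differential $\partial L$ at the new point [5, Proposition 2.5].

**Algorithm 1 (PAMAL [5]).** Given $W^0,\lambda^1,\rho^1,\tau,\gamma$, tolerances $\epsilon^k$ and a safeguard box, do the following for $k=1,2,\dots$

1. Starting from $W^{k-1}$, perform sweeps on $L(\cdot,\lambda^k;\rho^k)$ until $\|\Theta\|_\infty\le\epsilon^k$. Call the result $W^k$, and put $R^k=R(W^k)$.
2. Let $\lambda^{k+1}$ be the projection of $\lambda^k+\rho^kR^k$ onto the box.
3. Put $\rho^{k+1}=\rho^k$ if $\|R^k_i\|_\infty\le\tau\|R_i^{k-1}\|_\infty$ for $i=1,2$. Otherwise put $\rho^{k+1}=\gamma\rho^k$.

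The convention used for the test at $k=1$ will not matter.

## 3. Non-convergence analysis

**Theorem 3.1.** *Let $\tau,q\in(0,1)$ and $\gamma>1$. There exist an instance of (1.1) with $\mu=1$, an embedded circle $\mathcal Z$ of its global minimizers, a point $Z^*\in\mathcal Z$, and $\rho_*>0$ with $\rho_*I+2H\succ0$, such that the following holds.*

*Run Algorithm 1 with $\rho^1\ge\rho_*$, $\lambda^1=0$, proximal parameters in $(0,\rho^1]$, a box containing $\{\|\lambda\|_\infty\le2\}$, and any tolerances*

$$0<\epsilon^k\le q^k/(\rho^1)^2 .$$

*Start from any $W^0$ with $P^0\in\mathcal S$ and $|W^0-(Z^*,Z^*,Z^*)|<1/\rho^1$. Then:*

1. *the set of limit points of $\{W^k\}$ is $\{(Z,Z,Z):Z\in\mathcal Z\}$;*
2. *the safeguard is never active;*
3. *$\rho^k$ grows exponentially, and outer iteration $k\ge2$ takes at least $c(\rho^k)^2$ sweeps, for a constant $c>0$.*

The proof is organized as follows. Proposition 3.3 lists the properties of the instance, which is built in Section 4. Section 3.1 estimates $L$ near the circle. Section 3.2 shows that an inner loop approximately applies a turning map. Section 3.3 controls the penalty and completes the proof.

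**Remark 3.2 (Parameter setting).** Multiplying $H$, $1/\mu$, $\rho^1$, the $c_i$, the tolerances and the box by a common factor leaves the primal iterates unchanged. We may therefore prescribe any $\rho^1>0$, any $c_i\le\rho^1$, and any box with $0$ in its interior. A rescaled instance then gives non-convergence whenever $\epsilon^k\le\epsilon_0q^k$, for some $\epsilon_0>0$.

The same scaling covers the values used in the experiments of [5]: $\tau=0.99$, $\gamma=1.01$, $c_i=0.5$, bounds $\pm100$, and $\rho^1=2|\lambda_{\min}(H)|+m/2$, with tolerances $\epsilon_0(0.999)^k$. We need $\epsilon_0$ small, whereas those experiments take $\epsilon_0=1$.

**Proposition 3.3.** *Let $\tau\in(0,1)$ and let $M\ge1$ be an integer. There exist a symmetric matrix $\hat H$, an orthogonal projection $D$ on $\mathbb R^n$, a number $\sigma\in(0,1/2]$, and a smooth embedding $z:\mathbb R/2\pi\mathbb Z\to\mathcal S$ with constant sign matrix $N$, having the properties below. Here $E$ is the space of matrices that vanish wherever $N$ does, and*

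$$\Lambda_2=2\sigma z,\qquad\Lambda_1=2\hat Hz-\Lambda_2,\qquad\Lambda=(\Lambda_1,\Lambda_2).$$

*On pairs of matrices, $D$ acts by $D(\lambda_1,\lambda_2)=(D\lambda_1,0)$.*

- **(P1)** *Each $z(\theta)$ minimizes $\|X\|_1+\langle X,\hat HX\rangle$ on $\mathcal S$, with value $J^*$. Also $DY=0$ for $Y\in E$.*
- **(P2)** *$\Lambda_1+N\in E^\perp$, $\|\Lambda_1+N\|_\infty\le1/2$, and $\Lambda_1(0)=-N$.*
- **(P3)** *$E+T_z=\mathbb R^{n\times m}$, and $\langle Y,(\hat H-\sigma I)Y\rangle>0$ for all non-zero $Y\in E\cap T_z$ orthogonal to $z'$.*
- **(P4)** *The curves $\Lambda$ and $\Lambda_1$ are admissible. The turning map $\Psi$ of $\Lambda$ has irrational rotation number.*
- **(P5)** *There is $\delta_0>0$ with the following property. If $|\theta^i-\Psi(\theta^{i-1})|\le\delta_0$ for $2\le i\le k$, then all but at most $8+2k/M$ indices $i\in\{1,\dots,k\}$ satisfy $i\ge3$ and*

$$\delta_0\le\|\Lambda_s(\theta^i)-\Lambda_s(\theta^{i-1})\|_\infty\le\frac\tau2\|\Lambda_s(\theta^{i-1})-\Lambda_s(\theta^{i-2})\|_\infty,\qquad s=1,2.$$

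Fix $M$ with $\gamma^{4/M}q\le1$. Our instance is

$$H=\hat H+\kappa D,\qquad\mu=1,$$

where $\kappa\ge1$ will be chosen large. By (P1), the image $\mathcal Z$ of $z$ consists of global minimizers for every $\kappa$. The term $\kappa D$ will push the warm start off the unstable point in a known direction.

Throughout this section, $h=1/\rho$ and $|\lambda|\le B:=1+\max|\Lambda|$. **The positive constants $c,C$ and those in $O(\cdot)$ do not depend on $\kappa$.** Constants that may depend on it are written $C_\kappa$ or $O_\kappa(\cdot)$. We always take $h$ sufficiently small in terms of $\kappa$.

### 3.1. The augmented Lagrangian near the circle

Let $w(\theta)=(z(\theta),z(\theta),z(\theta))$. For $W$ near this curve with $P\in\mathcal S$, let $w(\theta(W))$ be the nearest point. The map $W\mapsto\theta(W)$ is Lipschitz in a small tube. With $\theta=\theta(W)$, put

$$(x,y,p)=W-w(\theta),\qquad d=|W-w(\theta)|,$$

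$$\Phi=\|Q\|_1+\langle X,\hat HX\rangle+\langle\Lambda(\theta),R\rangle-J^*.$$

**Lemma 3.4.** *There is $c_0>0$ such that the following hold.*

*(a) If $d\le c_0$, then $\Phi\ge cd^2-C|R|^2$. If also $Q\in E$, then $|\Phi|\le Cd^2$.*

*(b) Let $\Theta\in\partial L(W,\lambda;\rho)$ and $e=\lambda+\rho R-\Lambda(\theta)-(2\kappa DX,0)$. If $|\Theta|+\kappa d\le c_0$, then $Q\in E$ and*

$$d+|e|\le C(|\Theta|+|R|),\qquad|\langle\Lambda'(\theta),R\rangle|\le C(|\Theta|+|R|^2).$$

*Proof.* (a) We have $\|z\|_1=-\langle\Lambda_1,z\rangle$ and $2\langle z,p\rangle=-|p|^2$. Hence

$$\Phi=\big(\|Q\|_1+\langle\Lambda_1,Q\rangle\big)+\langle x,\hat Hx\rangle-\sigma|p|^2 .$$

By (P2), the bracket is at least half the ℓ₁-norm of the $E^\perp$-component of $Q$. It vanishes if $Q\in E$ and $d$ is small, which proves the second claim.

If the first claim fails, there are points $W_i$ with $d_i\to0$ and $\Phi(W_i)+i|R(W_i)|^2<d_i^2/i$. Then $|R(W_i)|=o(d_i)$, and the $E^\perp$-component of $Q_i$ is $O(d_i^2)$. Along a sub-sequence, $\theta(W_i)$ converges and $(x_i,y_i,p_i)/d_i$ tends to $(Y,Y,Y)$. Here $Y\in E\cap T_z$ is non-zero, is orthogonal to $z'$, and satisfies $\langle Y,(\hat H-\sigma I)Y\rangle\le0$. This contradicts (P3).

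(b) Let $\Pi_E$ be the projection onto $E$. Since $DX\in E^\perp$ and $\Pi_PP=0$, the inclusion $\Theta\in\partial L$ gives

$$\Theta_1=2\hat Hx-e_1-e_2,\qquad\Pi_E\Theta_2=\Pi_Ee_1,\qquad\Pi_P\Theta_3=\Pi_P(e_2-2\sigma p).\tag{3.1}$$

By (P3), the map $e\mapsto(e_1+e_2,\Pi_Ee_1,\Pi_Pe_2)$ is uniformly injective for small $d$. Thus $|e|\le C(|\Theta|+d)$.

Outside the support of $N$, the entries of $\lambda_1+\rho R_1$ therefore have modulus at most $1/2+Cc_0$. A non-zero entry of $Q$ there would force $|\Theta|\ge1/2-Cc_0$. So $Q\in E$ if $c_0$ is small.

Pair (3.1) with $(x,y,\Pi_Pp)$, and use $|p-\Pi_Pp|\le C|p|^2$. This gives

$$2\Phi+\langle e,R\rangle=O(|\Theta|d+|e|d^2+d^4).$$

Together with (a) and the bound on $e$, it yields $d+|e|\le C(|\Theta|+|R|)$.

Finally, pair (3.1) with $(z',z',\Pi_Pz')$. We have $2\hat Hz'=\Lambda_1'+\Lambda_2'$, $\langle\Lambda_1',y\rangle=0$ and $|\Pi_Pz'-z'|\le Cd$. Hence

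$$\langle\Lambda',R\rangle=O(|\Theta|+d|e|+d^2),$$

which proves the last estimate. □

For a fixed $\lambda$, define

$$u(\theta)=\Lambda(\theta)-\lambda,\qquad v(\theta)=\tfrac12|u(\theta)|^2 .$$

Completing the square gives

$$L-J^*+hv=\Phi+\kappa|DX|^2+\frac h2|\rho R-u|^2.$$

Since $|R|^2\le2h^2|\rho R-u|^2+2h^2|u|^2$, part (a) implies

$$L-J^*+hv\ge cd^2-Ch^2|u|^2.\tag{3.2}$$

Under the hypothesis of part (b), $DX=-DR_1$, so that

$$\rho R-u=e-2\kappa DR.\tag{3.3}$$

For small $h$ this gives $|R|\le Ch(|u|+|\Theta|)$. Under the same hypothesis we thus obtain

$$d+|e|\le C(|\Theta|+h|u|),\qquad|\rho R-u|\le C|\Theta|+C_\kappa h|u|,\tag{3.4}$$

$$L-J^*+hv\le C(d^2+h|\Theta|^2)+C_\kappa h^2|u|^2\le C|\Theta|^2+C_\kappa h^2|u|^2,\tag{3.5}$$

$$|v'(\theta)|=|\langle\Lambda',u\rangle|\le C\rho|\Theta|+C_\kappa h|u|.\tag{3.6}$$

Put $C_1=\sqrt{3nm}\,\gamma^{16}$. By (3.4), we can fix $C_0\ge1$, independent of $\kappa$, such that $d\le C_0h/\gamma$ whenever part (b) applies and $|\Theta|\le C_1h^2$.

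### 3.2. Behavior of the inner iterations

Fix $\lambda$ and $\rho$. Let $W_0,W_1,\dots$ be generated by sweeps with $c_i\le\rho$, where $P_0\in\mathcal S$ and $d(W_0)\le C_0h$. A subscript $j$ now refers to the point $W_j$. We put $s_j=|W_j-W_{j-1}|$, and lift the angles $\theta_j$ to $\mathbb R$ along the sequence.

**Lemma 3.5.** *For $j\ge1$,*

$$L_{j-1}-L_j\ge\frac\rho4s_j^2,\qquad|\Theta_j|\le2\rho s_j.\tag{3.7}$$

*Moreover $|L_j-J^*|\le Ch$, $\sum_js_j^2\le Ch^2$, and $d_j\le C\sqrt h$.*

*Proof.* The hypothesis gives $L_0\le J^*+Ch$. Comparing $X$ and $Q$ with $P$, and using (P1) and $D\succeq0$, we have everywhere

$$L\ge J^*-C|R|-C|R|^2+\frac\rho2|R|^2\ge J^*-Ch+\frac\rho4|R|^2 .$$

No block update increases $L$. So $|R|\le Ch$ after every block update.

The $X$- and $Q$-problems are $\rho$-strongly convex, which gives the required decrease for these blocks. The new point $P^+$ maximizes $\langle A,\cdot\rangle$ on $\mathcal S$, where

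$$A=\rho X^+-\lambda_2+c_3P=(\rho+c_3)P+O(1).$$

Thus $A=P^+S$ with $S\succeq(\rho/2)I$. The decrease of $L$ in this update is at least

$$\langle A,P^+-P\rangle=\tfrac12\operatorname{Tr}\big(S(P^+-P)^\top(P^+-P)\big)\ge\frac\rho4|P^+-P|^2.$$

The bound on $\Theta_j$ follows from (2.1). Summing (3.7) gives $\sum s_j^2\le Ch^2$, and in particular $s_j\le Ch$. By induction and (3.2), the iterates stay in the tube and satisfy $d_j\le C\sqrt h$. □

In particular $\Theta_j\to0$, and (3.3)–(3.6) apply whenever $|\Theta_j|\le c_0/2$.

**Lemma 3.6.** *Let $I$ be an interval of length $\delta$ to the right of $\theta_0$, on which $v'\le-\delta$. If $h$ is small in terms of $\kappa$ and $\delta$, then no $\theta_j$ lies to the right of $I$. The mirror statement holds on the left.*

*Proof.* Suppose that the sequence crosses $I$. Its steps are $O(h)$, so there is a first index $l$ with $\theta_l$ in the last third of $I$. The earlier steps that end in the first third have total length at least $c\delta$.

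By Lemma 3.5, $\sum|\Theta_j|s_j\le Ch$. So one of these steps, say step $j$, has $|\Theta_j|\le Ch/\delta$. From $L_l\le L_j$, (3.2) and (3.5), we get $v(\theta_j)-v(\theta_l)\le C_\kappa(1+\delta^{-2})h$. But the left side is at least $\delta^2/3$. □

The next lemma bounds the initial transient. It is essential that its constant does not depend on $\kappa$.

**Lemma 3.7.** *Suppose that $|u(\theta_0)|\le C_\kappa h$. Let $j_1\ge1$ be the first index with $|\Theta_{j_1}|\le h^{7/4}$. Then $\sum_{j\le j_1}s_j\le Ch$.*

*Proof.* Let $j_*$ be the smaller of $j_1$ and the first index at which the path length exceeds $h^{9/10}$. It suffices to bound the length up to $j_*$ by $Ch$, since this forces $j_*=j_1$.

Along this part of the path, $|u|\le Ch^{9/10}$. Define

$$\mathcal E_j=L_j-J^*+hv(\theta_j)+h^{7/2}.$$

By (3.2) and Lemma 3.5, $0<\mathcal E_j\le Ch$.

Let $1\le j<j_*$. Then $\rho s_j>h^{7/4}/2$, while $h|v(\theta_j)-v(\theta_{j-1})|\le Ch^{19/10}s_j$. Hence (3.7) gives

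$$\mathcal E_{j-1}-\mathcal E_j\ge\rho s_j^2/8 .$$

We also have

$$\mathcal E_j\le C(d_j^2+h^2+h|\Theta_j|^2),\qquad\mathcal E_j\le C|\Theta_j|^2.\tag{3.8}$$

These bounds follow from (3.5) if $|\Theta_j|\le c_0/2$, and from $\mathcal E_j\le Ch$ otherwise.

Whenever $\mathcal E_j\le\beta^2|\Theta_j|^2$ with $\beta\ge\sqrt h$, we have $\sqrt{\mathcal E_j}\le2\beta\rho s_j$, and therefore

$$\sqrt{\mathcal E_{j-1}}-\sqrt{\mathcal E_j}\ge\sqrt{4\beta^2\rho^2s_j^2+\rho s_j^2/8}-2\beta\rho s_j\ge\frac{s_j}{40\beta}.\tag{3.9}$$

Let $j_0$ be the first index in $[1,j_*)$ with $h|\Theta_j|^2<d_j^2+h^2$. Put $j_0=j_*$ if there is none. For $j<j_0$, (3.8) allows $\beta=C\sqrt h$. Summing (3.9) bounds the length of these steps by $C\sqrt{h\mathcal E_0}\le Ch$.

If $j_0<j_*$, it follows that $d_{j_0}\le Ch$, and so $\mathcal E_{j_0}\le Ch^2$ by (3.8). For $j_0<j<j_*$, use (3.9) with $\beta=C$. These steps have total length at most $C\sqrt{\mathcal E_{j_0}}\le Ch$. The remaining steps $s_{j_0}$ and $s_{j_*}$ are $O(h)$. □

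**Proposition 3.8.** *There is a constant $C_2$, independent of $\kappa$, with the following property. Suppose that*

$$|u(\theta_0)|\le C_\kappa h,\qquad v'(\theta_0)\ge C_2h.$$

*Let $\delta>0$, and let $h$ be small in terms of $\kappa$ and $\delta$. Then every $j\ge1$ with $|\Theta_j|\le C_1h^2$ satisfies $|\theta_j-\Psi(\theta_0)|\le\delta$.*

*Proof.* We may assume that $\delta$ is small. With $F$ as in Definition 1.1 for the curve $\Lambda$,

$$v'(\theta)=F(\theta,\theta_0)+v'(\theta_0)+O_\kappa(h|\theta-\theta_0|).\tag{3.10}$$

Since $F(\cdot,\theta_0)$ changes sign at its simple zero $\Psi(\theta_0)$, Lemma 3.6 gives $\theta_j\le\Psi(\theta_0)+\delta$ for all $j$.

We next exclude an escape to the left. By Lemmas 3.5 and 3.7, there is $C_3$, independent of $\kappa$, such that every step changes $\theta$ by at most $C_3h$, and $|\theta_j-\theta_0|\le C_3h$ for $j\le j_1$. If $C_2$ is large, (3.10) gives $v'\ge h$ for $|\theta-\theta_0|\le3C_3h$.

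Suppose that $l$ is the first index with $\theta_l<\theta_0-2C_3h$. Then $l>j_1$ and $v(\theta_{j_1})-v(\theta_l)\ge C_3h^2$. On the other hand, $L_l\le L_{j_1}$, (3.2) and (3.5) give

$$h\big(v(\theta_{j_1})-v(\theta_l)\big)\le Ch^{7/2}+C_\kappa h^4.$$

This is a contradiction. Hence $\theta_j\ge\theta_0-2C_3h$ for all $j$.

Finally, suppose that $|\Theta_j|\le C_1h^2$ and $\theta_j<\Psi(\theta_0)-\delta$. Admissibility and compactness give

$$F(\theta_j,\theta_0)\ge c_\delta|\theta_j-\theta_0|-Ch,$$

where $c_\delta\in(0,1]$ and $C$ does not depend on $\delta$. By (3.6),

$$|v'(\theta_j)|\le Ch+C_\kappa h|\theta_j-\theta_0|.$$

Substitution in (3.10) yields

$$(c_\delta-C_\kappa h)|\theta_j-\theta_0|+(C_2-C)h\le0.$$

This is impossible if $C_2$ is large and $h$ is small. □

### 3.3. The set of limit points

*Proof of Theorem 3.1.* Let $\theta^*$ be the image of $0$ under the turning map of $\Lambda_1$, and put $Z^*=z(\theta^*)$. For $\lambda=0$, (P2) gives

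$$v(\theta)=\text{const}+\tfrac12|\Lambda_1(\theta)-\Lambda_1(0)|^2.$$

So $\theta^*$ is a non-degenerate local maximum of this function.

By (P4) and $D\Lambda_1(0)=0$, there are $c_*>0$ and a small $\delta\in(0,\delta_0]$ such that

$$\langle\Lambda'(\theta),D(\Lambda(\theta)-\lambda)\rangle\ge c_*\tag{3.11}$$

in each of the following cases:

- $\lambda=0$ and $|\theta-\theta^*|\le\delta$;
- $|\lambda-\Lambda(\varphi)|\le\delta$ and $|\theta-\Psi(\varphi)|\le\delta$ for some $\varphi$.

We choose $\kappa$ large, and then $\rho_*$ large. Write $h_k=1/\rho^k$ and $\theta^k=\theta(W^k)$. We prove the following by induction on $k$:

- (i) $\rho^k\le\rho^1\gamma^{8+2k/M}$, $|\lambda^k|\le B$, and $d(W^{k-1})\le C_0h_k$;
- (ii) (3.11) holds at $(\theta^k,\lambda^k)$;
- (iii) if $k\ge2$, then $|\theta^k-\Psi(\theta^{k-1})|\le\delta$.

For $k=1$, (i) holds by assumption. Lemma 3.6, applied on both sides of $\theta^*$, gives $|\theta^1-\theta^*|\le\delta$, and hence (ii).

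Assume the statements up to $k$. By (i) and the choice of $M$, we have $\epsilon^k\le\gamma^{16}h_k^2$. The $k$-th inner loop therefore ends with $|\Theta|\le C_1h_k^2$, and $d(W^k)\le C_0h_k/\gamma\le C_0h_{k+1}$. By (3.3) and (3.4),

$$\Lambda(\theta^k)-(\lambda^k+\rho^kR^k)=2\kappa h_kD(\Lambda(\theta^k)-\lambda^k)+O(h_k).\tag{3.12}$$

Since $\|\Lambda\|_\infty\le1$, the safeguard is inactive. Thus $\lambda^{k+1}=\Lambda(\theta^k)+O_\kappa(h_k)$, and $|\lambda^{k+1}|\le B$. It also follows that, for $2\le i\le k$,

$$\rho^iR^i=\Lambda(\theta^i)-\Lambda(\theta^{i-1})+O_\kappa(h_{i-1}).\tag{3.13}$$

As $\rho^i\ge\rho^{i-1}$, the penalty test succeeds at every index that satisfies the inequalities in (P5). This proves (i) for $k+1$.

For the next inner loop, (3.11) and (3.12) give

$$v'(\theta^k)\ge(2c_*\kappa-C)h_k\ge C_2h_{k+1},$$

provided $\kappa$ is large. This choice is possible because $c_*$, $C$ and $C_2$ do not depend on $\kappa$. Proposition 3.8 now gives (iii) for $k+1$, and (ii) follows. The induction is complete, and so is the proof of assertion 2.

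By admissibility, $|\Lambda(\Psi(\varphi))-\Lambda(\varphi)|$ is bounded away from zero. For small $\delta$, (3.13) therefore keeps $\rho^k\|R^k\|_\infty$ between two positive constants for $k\ge2$. The number of consecutive successful penalty tests is thus bounded, and $\rho^k$ grows exponentially.

For $k\ge2$, the inner loop has $\sum s_j\ge c$ by (iii), and $\sum s_j^2\le Ch_k^2$ by Lemma 3.5. By the Cauchy–Schwarz inequality it takes at least $c(\rho^k)^2$ sweeps. This proves assertion 3.

Since $h_k\to0$, Proposition 3.8 eventually applies with any $\delta>0$. Hence $\theta^{k+1}-\Psi(\theta^k)\to0$. The limit points of $\theta^k$ modulo $2\pi$ form a non-empty closed set that $\Psi$ maps into itself. By Denjoy's theorem, this set is the whole circle. As $d(W^k)\to0$, assertion 1 follows. □

**Remark 3.9 (The role of accuracy).** The large moves are caused by solving the sub-problems accurately. Suppose instead that $(\rho^k)^{-7/4}\le\epsilon^k\le(\rho^k)^{-1}$ along a run from the same start, with $\rho^1$ large. Then (3.4) and Lemma 3.7 show that outer iteration $k\ge2$ moves the iterate by only $O(1/\rho^k)$.

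## 4. Construction of the instance

We prove Proposition 3.3 in three steps. Section 4.1 builds a circle of minimizers containing many harmonics. Section 4.2 supplies admissible curves. Section 4.3 adds rows to the matrix so that such a curve becomes the multiplier curve.

### 4.1. A circle of sparse orthonormal frames

**Lemma 4.1.** *For each $r\ge1$ there exist a smooth embedding $z:\mathbb R/2\pi\mathbb Z\to\mathcal S\subset\mathbb R^{n_0\times m}$ with constant sign matrix $N$, a subspace $\mathcal F\subset\mathbb R^{n_0}$ containing its columns, and a symmetric $H_0$, such that:*

*(a) Every trigonometric polynomial of degree at most $r$ is the value on the first column of $z$ of a linear form that vanishes on the other columns. Two entries of $z$ equal $\text{const}+\beta\cos\theta$ and $\text{const}+\beta\sin\theta$, where $\beta>0$ and all entries are $\beta$-Lipschitz.*

*(b) $2H_0z=-N$.*

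*(c) $E+T_z=\mathbb R^{n_0\times m}$. Every matrix in $E\cap T_z$ with columns in $\mathcal F$ is a multiple of $z'$.*

*(d) Among matrices in $\mathcal S$ with columns in $\mathcal F$, the minimizers of $J_0(X)=\|X\|_1+\langle X,H_0X\rangle$ are exactly the $z(\theta)$, up to signed permutations of columns.*

*Proof.* **The equations.** The curve $(e^{i\theta},\dots,e^{ir\theta})\in\mathbb R^{2r}$ is defined by $|\zeta_1|^2=1$ and $\zeta_{l+1}=\zeta_1\zeta_l$. These are $2r-1$ real quadratic equations with independent gradients on the curve.

Take a prime $m>4r+2$. In the complete graph on $\mathbb Z/m\mathbb Z$, the paths $0,l,2l,\dots,(m-1)l$, for $1\le l\le2r+1$, are spanning and edge-disjoint. Give each vertex $j$ an unknown $\omega_j\in\mathbb R^{2r}$. Assign one equation to each edge $\{i,j\}$ as follows.

- On the $l$-th path, for $l\le2r$, equate the $l$-th coordinates of $\omega_i$ and $\omega_j$.
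- On $2r-1$ edges of the last path, impose bi-affine equations that reduce to the quadratic equations above when $\omega_i=\omega_j$.
- For each remaining edge, add a new coordinate at one endpoint and require it to vanish.

We obtain one bi-affine equation $b_{ij}(\omega_i,\omega_j)=0$ for each pair $i<j$. The solution set is the circle $\bar\omega_j(\theta)=(e^{i\theta},\dots,e^{ir\theta},0)$. On it, the kernel of the Jacobian is the tangent line. There is one more unknown than there are equations, so the Jacobian is surjective. Consequently, on bounded sets,

$$\operatorname{dist}(\omega,\text{circle})\le C\max|b_{ij}|.\tag{4.1}$$

Homogenize $b_{ij}$ to a bilinear form $B_{ij}(\xi_i,\xi_j)$, where $\xi_j=(t_j,\xi_{j,1},\xi_{j,2},\dots)$. Put $\bar\xi_j=(1,\bar\omega_j)$.

**The frames.** We define a matrix $U=[U_1|\cdots|U_m]$ by listing its rows as linear forms in $\xi=(\xi_1,\dots,\xi_m)$. They involve a large constant $T$, chosen last.

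Write each $B_{ij}$ as a sum of monomials $f(\xi_i)\tilde f(\xi_j)$. For each monomial, include the four rows

$$Tt_i\pm Tt_j\pm(f+\tilde f).$$

For each coordinate $\xi_{j,l}$, include the two *private* rows $Tt_j\pm c_{j,l}\xi_{j,l}$. The form $|U_j\xi_j|^2$ is diagonal. Choose $c_{j,l}>0$ so that all $\xi_{j,l}^2$ have the same coefficient in it. Finally, include the rows $Tt_1\pm c'\xi_{1,1}$ and $Tt_1\pm c'\xi_{1,2}$. Take $c'$ larger than the Lipschitz constants of all other entries of the $U_j\bar\xi_j(\theta)$.

Then $|U_j\bar\xi_j(\theta)|$ is constant, and

$$\langle U_i\xi_i,U_j\xi_j\rangle=4B_{ij}(\xi_i,\xi_j).$$

For large $T$, every non-zero row of $U_j$ has a constant non-zero sign on $\bar\xi_j(\theta)$. Summing the rows of $U$ with these signs cancels everything except a positive multiple of $t_j$.

For small $\eta>0$, put $a_j=(1-\eta^2|U_j\bar\xi_j|^2)^{1/2}$ and

$$V\xi=\sum_jV_j\xi_j=(a_1t_1,\dots,a_mt_m,\ \eta U\xi).$$

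Let $\mathcal F$ be the range of $V$, and let $z$ have columns $z_j=V_j\bar\xi_j$. Then $z\in\mathcal S$. The columns of its sign matrix satisfy

$$N_j^\top V\xi=\nu_jt_j,\qquad\nu_j=1+O(\eta).$$

Define $H_0=-\sum_jN_jN_j^\top/(2\nu_j)$. This gives (b). The first $m$ rows and the private rows recover $\xi$ from $V\xi$. Together with the choice of $c'$, this gives (a), which also shows that $z$ is an embedding.

**Proof of (c).** A matrix $Y\in E$ with columns in $\mathcal F$ has columns $V_j\dot\xi_j$. Write $\dot\xi_j=\dot t_j\bar\xi_j+(0,\dot\omega_j)$. The off-diagonal entries of $z^\top Y+Y^\top z$ are $4\eta^2$ times the linearized $b_{ij}$. The diagonal entries are $2\dot t_j$ plus linear functions of $\dot\omega_j$. This map is therefore onto the symmetric matrices and has a one-dimensional kernel. Both claims follow.

**Proof of (d).** All constants here are independent of $\eta$. Let $X\in\mathcal S$ have columns $X_j=V\xi^{(j)}$, and let $t_{ij}$ be the $t_i$-coordinate of $\xi^{(j)}$. Suppose that

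$$J_0(X)\le J_0(z)=\tfrac12\sum_j\nu_j=\frac m2+O(\eta).$$

Column $j$ contributes

$$\frac12+\big(\|X_j\|_1-1\big)+\frac12\Big(1-\sum_ia_i^2t_{ij}^2\Big)+O(\eta)$$

to $J_0(X)$. Both brackets are non-negative, so both are $O(\eta)$. Each column is therefore within $O(\eta)$ of one of the first $m$ signed coordinate vectors. By orthogonality, after a signed permutation,

$$X=\begin{bmatrix}I_m\\0\end{bmatrix}+O(\eta).$$

In particular the $\xi^{(j)}$ are bounded, and $t_{ij}=\delta_{ij}+O(\eta)$.

Put $G=\|X\|_1-\langle N,X\rangle$. It is at least the ℓ₁-norm of the entries of $X$ outside the support of $N$. The first $m$ rows and the private rows give $|t_{ij}|+\eta|\xi_i^{(j)}|\le CG$ for $i\ne j$. Hence

$$X_j=t_{jj}V_j(1,\omega_j)+O(G)$$

for some bounded $\omega_j$.

Orthogonality now gives $\eta^2|b_{ij}(\omega_i,\omega_j)|\le CG$. By (4.1), $\eta^2\operatorname{dist}(\omega,\text{circle})\le CG$. Thus $|V_j(1,\omega_j)|^2=1+O(G)$, and $|X_j|=1$ gives $|t_{jj}-1|\le CG$. Finally,

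$$J_0(X)-J_0(z)=G-\frac12\sum_{i,j}\nu_i(t_{ij}-\delta_{ij})^2\ge(1-C\eta)G.$$

For small $\eta$ this forces $G=0$. The preceding estimates then show that $X=z(\theta)$ for some $\theta$. □

### 4.2. Turning maps of helices

For $a\in[1,\sqrt2]$, let

$$\Gamma_a(\psi)=(ae^{i\psi},e^{2i\psi})\in\mathbb C^2,\qquad\Delta_a=\arccos(-a^2/4).$$

We regard $\mathbb C^2$ as a subspace of a Euclidean space whose projection $D$ restricts to the projection onto the first factor.

**Lemma 4.2.** *There is $\delta_1>0$, independent of $a$ and of the ambient space, such that every smooth $2\pi M$-periodic curve within $\delta_1$ of $\Gamma_a$ in $C^2$ is admissible. Its turning map depends continuously on the curve and satisfies $|\Psi(\varphi)-\varphi-\Delta_a|<0.1$.*

*Proof.* For $\Gamma_a$ and $t=\psi-\varphi$, we have

$$F(\psi,\varphi)=\sin t\,(a^2+4\cos t).$$

The first positive zero is $t=\Delta_a$. There $\partial_\psi F=-\partial_\varphi F=-4\sin^2\Delta_a<0$, and the quantity in condition 3 of Definition 1.1 equals $a^2\sin\Delta_a>0$.

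A $C^2$-small change of the curve changes $F$ little in $C^1$. Positivity near $t=0$ persists because

$$\frac Ft=\int_0^1\langle\Gamma'(\psi),\Gamma'(\varphi+st)\rangle\,ds.$$

The implicit function theorem gives a smooth turning map that is $C^1$-close to $\varphi\mapsto\varphi+\Delta_a$. All the bounds are uniform in $a$. □

### 4.3. Prescribing the multipliers

*Proof of Proposition 3.3.* **The parametrization.** We reparametrize the helix so that successive steps shrink during most of each revolution. Choose $b$ with $e^b-1\ge6/\tau$. Take a smooth increasing diffeomorphism $\theta=\chi(\psi)$ of $\mathbb R$ such that

$$\chi(0)=0,\qquad\chi(\psi+2\pi M)=\chi(\psi)+2\pi,\qquad\chi(2\pi M-1)\le\pi,$$

and such that $\chi'$ is proportional to $e^{-b\psi}$ on $[0,2\pi M-1]$.

Trigonometric polynomials are dense in $C^2$. Choose complex ones, $g_1$ and $g_2$, such that $(ag_1,g_2)\circ\chi$ is within $\delta_1/2$ of $\Gamma_a$ in $C^2$ for all $a\in[1,\sqrt2]$. Apply Lemma 4.1 with $r$ at least their degrees.

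Choose $\delta_2>0$ so that $\delta_2(e^{i\theta},z(\theta))$, as a function of $\psi$, has $C^2$-norm less than $\delta_1/2$. Then choose $n_1$ so that every real coordinate of $(ag_1,g_2)/\sqrt{n_1}$ is $\delta_2$-Lipschitz, for all $a$. Let $g(\theta)\in\mathbb R^{4n_1+2}$ consist of $n_1$ copies of this vector, followed by $\delta_2(\cos\theta,\sin\theta)$.

**The matrix.** Choose $\alpha>0$ so that $\alpha\|g(\theta)-g(0)\|_\infty\le1/2$ for all $a$ and $\theta$, and so that $\sigma:=\alpha\delta_2/2\le1/2$. By Lemma 4.1(a), there is a matrix $H_1$ with

$$2H_1z(\theta)=\big[\alpha(g(\theta)-g(0))\,\big|\,0\,\big|\cdots\big|\,0\big].$$

Append $4n_1+2$ zero rows to $z$ and $N$. Let $\Pi$ be the projection onto $(\mathcal F\times\{0\})^\perp$, and put

$$\hat H=\begin{bmatrix}H_0&H_1^\top\\H_1&0\end{bmatrix}+K\Pi+\sigma I.$$

Let $D$ be the coordinate projection onto the new rows that carry the copies of $ag_1$. Then $D$ vanishes on $E$.

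The matrix $\Lambda_1+N$ has $\alpha(g(\theta)-g(0))$ in the new rows of its first column, and zeros elsewhere. This proves (P2). Note that $\Lambda$ does not depend on $K$.

**Proof of (P4).** After a translation, division by $\alpha$ and composition with $\chi$, both $\Lambda$ and $\Lambda_1$ are within $\delta_1$ of an isometric copy of $\Gamma_a$. These operations preserve admissibility, so Lemma 4.2 applies.

In the coordinate $\psi$, the mean displacement of the turning map of $\Lambda$ is continuous in $a$ and within $0.1$ of $\Delta_a$. Since $\Delta_{\sqrt2}-\Delta_1>0.27$, it is not constant. We fix $a$ so that the rotation number is irrational.

**Proof of (P3) and (P1).** Matrices supported on the new rows lie in $T_z$, so transversality follows from Lemma 4.1(c). The same lemma shows that $\Pi Y\ne0$ for every unit $Y\in E\cap T_z$ orthogonal to $z'$. By compactness, the second part of (P3) holds for all $K$ at least some $K_0$.

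Where $\Pi X=0$, the objective in (P1) equals $J_0+\sigma m$. In particular it has a constant value $J^*$ along $z$. The proof of Lemma 3.4(a) used only this fact, (P2) and (P3). Taking $R=0$ there shows that, for $K=K_0$, the objective is at least $J^*$ on an open neighborhood in $\mathcal S$ of the signed column permutations of the circle. This remains true for larger $K$.

On the compact complement of that neighborhood, Lemma 4.1(d) shows that the objective exceeds $J^*$ wherever $\Pi X=0$. For large $K$ it therefore exceeds $J^*$ on the whole complement. This proves (P1).

**Proof of (P5).** For $s=1,2$ there is $\beta_s>0$ such that all entries of $\Lambda_s$ are $\beta_s$-Lipschitz, and two of them equal $\beta_s\cos\theta$ and $\beta_s\sin\theta$ up to additive constants. Hence, for $|\theta-\varphi|\le\pi$,

$$\frac{\beta_s}3|\theta-\varphi|\le\|\Lambda_s(\theta)-\Lambda_s(\varphi)\|_\infty\le\beta_s|\theta-\varphi|.\tag{4.2}$$

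Put $\psi^i=\chi^{-1}(\theta^i)$. For small $\delta_0$, Lemma 4.2 gives $1<\psi^i-\psi^{i-1}<3$. Suppose that $[\psi^{i-2},\psi^i]$ meets none of the gaps $(2\pi Ml-1,2\pi Ml)$, $l\in\mathbb Z$. Then $\theta^i-\theta^{i-2}\le\pi$, and

$$\min\chi'\le\theta^i-\theta^{i-1}\le\frac{\theta^{i-1}-\theta^{i-2}}{e^b-1}\le\frac\tau6(\theta^{i-1}-\theta^{i-2}).$$

By (4.2), the inequalities in (P5) hold at $i$, after decreasing $\delta_0$ if necessary.

Each gap has length $1$, so it excludes at most three indices. The interval $[\psi^1,\psi^k]$ meets at most $2+3k/(2\pi M)$ gaps. Counting also $i=1,2$, at most $8+2k/M$ indices are excluded. □

## 5. Conclusion

The sub-sequence convergence theorem for PAMAL cannot be strengthened to convergence of the whole sequence, even if the tolerances are required to decrease geometrically or faster. For any $\tau\in(0,1)$, $\gamma>1$ and geometric rate, there is an instance on which the iterates become feasible and optimal in value while approaching every point of a circle of minimizers infinitely often.

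The example is large, and its matrix $H$ is a general symmetric matrix rather than a discretized Schrödinger operator. It also needs a small constant in the tolerance bound and a start near a particular minimizer. We make no claim about tolerances that decrease more slowly than geometrically.
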